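# Why Does Conservative Value Iteration Work? A Short Proof for Offline RL with Bounded Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Hong, Singh and Levine (2022) base their comparison of offline reinforcement learning (RL) and behavioral cloning on one guarantee. When returns are at most 1, value iteration with a Bernstein penalty has suboptimality $\tilde O(\sqrt{C^*|\mathcal S|H/N}+C^*|\mathcal S|H/N)$. We give a short proof of this bound, under the same conditions and for the same penalty. The proof uses no absorbing MDPs, covering argument, higher-moment recursion or self-bounding of the error. Its only external inputs are two concentration inequalities for i.i.d. scalars and the fixed-point theorems of Banach and Brouwer. We clip value estimates at zero. Some such repair is necessary: three-state examples show that the bound fails for both forms of the value update printed in the original paper.

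## 1 Introduction

Conservative offline RL methods subtract an uncertainty penalty from each Bellman backup, so that the learned policy avoids actions about which the data say little. The main theorem of Kumar et al. (2022, Theorem 4.2) states that a Bernstein penalty gives a leading error term that grows only as the square root of the horizon, provided returns are bounded. Their comparisons with behavioral cloning build on this analysis.

The result has two difficulties. First, all iterations share one dataset, so the value estimate depends on the transitions used to back it up. Second, the penalty involves the variance of this random estimate, which must be summed along the optimal policy. The original argument imports a construction for each: a grid of absorbing MDPs, and a recursion over powers of the value estimate. This leads to our question: *can the guarantee be proved without either construction?*

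Our contribution is such a proof, in three steps.

1. The penalized backup is not monotone, but it is a contraction when errors are measured relative to the distance from a fixed ceiling. This step is deterministic.
2. Contraction alone reduces pessimism at a state-action pair to concentration for one function that is independent of that pair's samples.
3. The learned value dominates a function that depends only on the visit counts. The variances of this function telescope.

## 2 Related Work

Rashidinejad et al. (2021) analyzed pessimistic value iteration under single-policy concentrability. Li et al. (2024) obtained the minimax rate for per-step rewards in $[0,1]$; see also the monograph of Chen et al. (2026). Their penalty takes a maximum of two terms to make the backup monotone, as in Zhang et al. (2021). Their proof combines a net of leave-one-out MDPs with self-bounding. Zurek et al. (2025) obtain monotonicity by quantile clipping. These results concern other penalties and other normalizations of the return. For bounded returns, Kumar et al. (2022) use the absorbing MDPs of Agarwal et al. (2020) and the moment recursion of Zhang et al. (2021) and Ren et al. (2021).

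*Which ideas are borrowed?* Replacing one empirical row by its population version appears in Pananjady and Wainwright (2021). The closest precedent for our second step is Zurek and Chen (2026). For unpenalized planning with a generative model, they avoid the grid by bracketing a monotone scalar residual of the absorbing MDPs between two endpoints, and they also use a true-row replacement. Pessimism asks only for the sign of a residual, so we need neither endpoints nor a monotone backup. Our metric is an increasing transform of that of Thompson (1963). Telescoping squared values is the usual total-variance argument (Azar et al., 2013).

To our knowledge, the contraction property of the additive penalty is new, as is the proof that results from combining the three steps.

## 3 Problem Setup and Preliminaries

Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, initial distribution $\rho$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. A pair $z=(s,a)$ produces a nonnegative random reward with mean $r_z$ and a next state with law $P_z$. Write $J(\pi)=\rho\cdot V^\pi$. Let $\pi^*$ be a deterministic optimal policy, with normalized discounted occupancy $d^*$.

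The dataset $\mathcal D$ holds $N$ i.i.d. transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. A learned policy is judged by
$$\mathsf{SubOpt}(\hat\pi)=\mathbb E_{\mathcal D}[J(\pi^*)-J(\hat\pi)].$$

**Condition 3.1 (Concentrability).** $d^*(z)\le C^*\mu(z)$ for every $z$.

**Condition 3.2 (Bounded returns).** Every trajectory satisfies $\sum_{t\ge0}\gamma^tr_t\le1$.

Here a trajectory starts at any state, and each $(r_t,s_{t+1})$ lies in the support of the law at $(s_t,a_t)$. The original proof likewise works with nonnegative rewards, a deterministic $\pi^*$ and values bounded at every state.

**Notation.** Let $n(z)$ be the number of samples at $z$, and let $\hat r_z,\hat P_z$ be the empirical mean reward and next-state law. If $n(z)=0$, take $\hat r_z=0$ and any fixed distribution $\hat P_z$. We write $\sigma_z(f)$ and $\hat\sigma_z(f)$ for the standard deviations of $f$ under $P_z$ and $\hat P_z$. Both are seminorms that vanish on constants. Finally, $T_zV=r_z+\gamma P_zV$ and $[x]_+=\max\{x,0\}$.

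## 4 Performance Guarantee for Conservative Offline RL

**The algorithm.** Given a logarithmic factor $\iota$, define
$$c_z=\sqrt{\frac{\iota}{\max\{n(z),1\}}},\qquad B_z(V)=\hat r_z+\gamma\hat P_zV-\Big(c_z\hat\sigma_z(V)+c_z\sqrt{\hat r_z}+c_z^2\Big).\tag{1}$$
The term in parentheses is exactly the penalty in Equation 2 of Kumar et al. (2022). Algorithm 1 in Appendix A applies this backup $m$ times, clips values at zero, and returns a greedy policy $\hat\pi$.

**Theorem 4.1 (Performance of conservative offline RL).** *Assume Conditions 3.1 and 3.2. For every integer $\iota\ge30\log(3N)$ and every $m\ge2H\iota^3$,*
$$\mathsf{SubOpt}(\hat\pi)\le9\sqrt{\frac{C^*|\mathcal S|H\iota}{N}}+19\,\frac{C^*|\mathcal S|H\iota}{N}.$$

The proof is in Appendix B. It shows that the iterates converge to a value function $\hat V$ and constructs a function $W$ from the counts. With high probability,
$$W\le\hat V\le V^{\hat\pi}+1/N,$$
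so it remains only to compare $W$ with the optimal value.

**Relation to the original statement.** The conditions, penalty and rate are those of Kumar et al. (2022, Theorem 4.2), with no restriction on $N$ or $\gamma$. There are three differences in the details.

1. Our logarithmic factor need not depend on $|\mathcal S|$, $|\mathcal A|$ or $H$.
2. The original statement leaves $m$ unspecified, and its proof takes $m=H\log N$. Our $m$ is also $\tilde O(H)$, with a higher power of the logarithm.
3. The original pseudocode allows negative values, while the original proof keeps them nonnegative by taking a running maximum over iterations. Appendix C shows that the bound is false for each of these updates. We keep values nonnegative by clipping.

> **Practical Observation 4.1.** When returns are bounded, the additive Bernstein penalty can be used unchanged, although its backup is not monotone. Clipping the values at zero is sufficient. Taking a running maximum is not.

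## 5 Discussion

We asked whether the bounded-return guarantee needs absorbing MDPs and variance recursion, and found that it needs neither. The proof applies scalar concentration to just three quantities per visited pair: the reward, one auxiliary value function, and $W$. It relies on independence between the samples at different pairs, given the counts. Trajectory data and function approximation lack this independence and would require further work.

# Appendices

## A Pseudocode

**Algorithm 1 (Conservative value iteration).** The inputs are $\mathcal D,\gamma,\iota,m$.

1. Compute $n(z),\hat r_z,\hat P_z$ for all $z$, and set $V_0=0$.
2. For $i=1,\dots,m$, set $Q_i(z)=B_z(V_{i-1})$ and $V_i(s)=[\max_aQ_i(s,a)]_+$.
3. Return any $\hat\pi$ with $\hat\pi(s)\in\arg\max_aQ_m(s,a)$.

## B Proofs

Until Section B.4 we condition on all the counts $n(z)$. The samples at each pair are then i.i.d., and samples at different pairs are independent. We drop the subscript $z$ when the pair is clear.

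### B.1 Technical Lemmas

**Lemma B.1 (Concentration).** *Take $n=n(z)$ i.i.d. variables in $[0,1]$ with mean $\xi$ and standard deviation $\sigma$. Let $\hat\xi,\hat\sigma$ be the mean and standard deviation of their empirical distribution. With probability at least $1-N^{-2}$,*
$$|\hat\xi-\xi|\le c\hat\sigma+c^2/3,\qquad\hat\sigma\le\sigma+c.\tag{2}$$
*If $n\le1$, these bounds hold surely, including for the default estimates at $n=0$.*

*Proof.* If $n\le1$, then $c^2=\iota\ge3$ and (2) is trivial. For $n\ge2$, put $v=n\hat\sigma^2/(n-1)$. Theorem 4 (applied to both tails) and Theorem 10 of Maurer and Pontil (2009) give, for $L>0$,
$$\mathbb P\Big(|\hat\xi-\xi|>\sqrt{\tfrac{2vL}{n}}+\tfrac{7L}{3(n-1)}\Big)\le4e^{-L},\qquad\mathbb P\Big(\sqrt v>\sigma+\sqrt{\tfrac{2L}{n-1}}\Big)\le e^{-L}.$$
Take $L=\iota/15\ge2\log(3N)$ and use $n-1\ge n/2$. ∎

We call the reward, or a function $f:\mathcal S\to[0,1]$ of the next state, *accurate at $z$* if its samples at $z$ satisfy (2). The empirical variance of the rewards is at most $\hat r$. An accurate reward therefore satisfies
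$$|\hat r-r|\le c\sqrt{\hat r}+c^2/3,\qquad\text{and hence}\qquad\sqrt{\hat r}\le\sqrt r+2c.\tag{3}$$

Let $M(s)\in[0,1]$ be the supremum of the returns of trajectories from $s$, and put $U=1+M$. Prepending a transition to a trajectory shows that every possible transition $(s,a,r,s')$ satisfies
$$r+\gamma M(s')\le M(s),\qquad\text{equivalently}\qquad r+\gamma U(s')\le U(s)-1/H.\tag{4}$$
On the box $\mathcal Q=\{Q:0\le Q(s,a)\le M(s)\}$, write $V_Q(s)=\max_aQ(s,a)$ and define
$$F_z(Q)=[B_z(V_Q)]_+,\qquad G_z(Q)=[T_zV_Q-1/N]_+.$$
By (4), both take values in $[0,M(s)]$, and $F_z\equiv0$ if $c_z\ge1$. The iterates of Algorithm 1 satisfy $[Q_i]_+=F^i(0)$.

For $x,y\in[0,M(s)]$, set
$$D_s(x,y)=\frac{|x-y|}{U(s)-\min\{x,y\}},\qquad D(Q,Q')=\max_{s,a}D_s\big(Q(s,a),Q'(s,a)\big).$$
These are metrics, because $D_s(x,y)=1-\exp\big(-\big|\log\frac{U(s)-x}{U(s)-y}\big|\big)$. This formula also shows that $D_s(x,y)$ increases when the interval between $x$ and $y$ is enlarged. Moreover,
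$$D(Q,Q')\le\tfrac12,\qquad D(Q,Q')\le\|Q-Q'\|_\infty\le2D(Q,Q').$$
In particular, $(\mathcal Q,D)$ is complete.

**Lemma B.2 (Contraction).** *Let $\kappa=1/(9H\iota^2)$ and $\theta=1-\kappa/2$. For every $z=(s,a)$, the maps $F_z$ and $G_z$ are $\theta$-Lipschitz from $D$ to $D_s$.*

*Proof.* Let $t=D(Q,Q')>0$, and define $Z$ by $V_Q=(1-t)V_{Q'}+tZ$. We have $Q(s,a)\le(1-t)Q'(s,a)+tU(s)$ at every pair, and $\|Q-Q'\|_\infty\le2t$. Maximizing over actions gives $-2\le Z\le U\le2$.

It suffices to prove, for $A=T_z-1/N$ and, when $c<1$, for $A=B_z$, that
$$A(V_Q)\le(1-t)A(V_{Q'})+t\,(U(s)-\kappa).\tag{5}$$
Indeed, if $x=[A(V_Q)]_+$ exceeds $y=[A(V_{Q'})]_+$, then (5) gives $x-y\le t(U(s)-y-\kappa)\le\theta t\,(U(s)-y)$. The case $x<y$ is symmetric.

For $A=T_z-1/N$, (5) follows from $T_zZ\le T_zU\le U(s)-1/H$.

For $A=B_z$, the triangle inequality $\hat\sigma(V_Q)\ge(1-t)\hat\sigma(V_{Q'})-t\hat\sigma(Z)$ reduces (5) to
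$$E:=\hat r+\gamma\hat PZ+c\hat\sigma(Z)-c\sqrt{\hat r}-c^2\le U(s)-\kappa.$$
Let $(r_j,s_j')$ be the samples at $z$, and put $R=U(s)-1/H$. By (4), the slacks $h_j=R-r_j-\gamma Z(s_j')$ are nonnegative. Call their mean $h$.

The numbers $e_j=\gamma\max_kZ(s_k')-\gamma Z(s_j')$ lie in $[0,4\gamma]$. They also satisfy $e_j\le r_j+h_j$, since $\gamma\max_kZ(s'_k)\le R$. Thus
$$0\le e_j\le r_j+\min\{h_j,4\gamma\}\le\sqrt{r_j}+2\sqrt{\gamma h_j}.$$
Their standard deviation is $\gamma\hat\sigma(Z)$, so taking root mean squares gives $\gamma\hat\sigma(Z)\le\sqrt{\hat r}+2\sqrt{\gamma h}$. Also $(1-\gamma)\hat\sigma(Z)\le2/H$. By the AM–GM inequality,
$$c\hat\sigma(Z)\le c\sqrt{\hat r}+h+\gamma c^2+2c/H.$$
Since $\hat r+\gamma\hat PZ=R-h$, we obtain
$$E\le R+\frac{2c-c^2}{H}=U(s)-\frac{(1-c)^2}{H}.$$
Finally, $c<1$ forces $n\ge\iota+1$, so $1-c\ge(1-c^2)/2\ge1/(3\iota)$. ∎

By Banach's theorem, $F$ has a unique fixed point $\hat Q\in\mathcal Q$. Put $\hat V=V_{\hat Q}$. Our choice of $m$ gives $\|F^m(0)-\hat Q\|_\infty\le\theta^m\le e^{-\iota/9}\le1/(2N)$. Since $\hat\pi$ is greedy for $F^m(0)$,
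$$\hat V(s)\le\hat Q(s,\hat\pi(s))+1/N\qquad\text{for all }s.\tag{6}$$

### B.2 Pessimism Guarantee

**Lemma B.3 (Pessimism).** *With probability at least $1-2/N$, we have $\hat V\le V^{\hat\pi}+1/N$.*

*Proof.* For each $z$, replace the coordinate $F_z$ of $F$ by $G_z$. The resulting map is a contraction, and its fixed point $Y^z$ is independent of the samples at $z$. At most $N$ pairs are visited. By Lemma B.1, with probability at least $1-2/N$, both the reward and $V_{Y^z}$ are accurate at $z$ for every $z$. We work on this event.

Fix $z=(s,a)$ and write $Y=Y^z$. By (1)–(3), $B_z(V_Y)\le T_zV_Y-c^2/3\le T_zV_Y-1/N$. Hence $F_z(Y)\le G_z(Y)=Y(z)$. We claim that the same ordering holds at $\hat Q$:
$$\hat Q(z)\le G_z(\hat Q).\tag{7}$$
This is clear if $Y=\hat Q$. Otherwise let $t=D(Y,\hat Q)>0$. At every pair other than $z$, the two fixed points obey the same equation, so their distance there is at most $\theta t$. Therefore $D_s(Y(z),\hat Q(z))=t$.

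If $Y(z)<\hat Q(z)$, then
$$F_z(Y)\le Y(z)<\hat Q(z)=F_z(\hat Q).$$
The outer terms are at distance at least $t$, contradicting Lemma B.2. So $\hat Q(z)<Y(z)$. If (7) failed, we would have
$$G_z(\hat Q)<\hat Q(z)<Y(z)=G_z(Y),$$
which is the same contradiction for $G_z$. This proves (7).

Together, (6) and (7) give $\hat V(s)\le\max\{T_{(s,\hat\pi(s))}\hat V,\,1/N\}$ for all $s$. At a state attaining $\Delta=\max_s(\hat V-V^{\hat\pi})(s)$, this implies $\Delta\le\max\{\gamma\Delta,1/N\}$. Hence $\Delta\le1/N$. ∎

### B.3 Value Difference Lemma

In this section, a subscript $s$ stands for the pair $(s,\pi^*(s))$. Let $\nu_s=Hd^*(s,\pi^*(s))$. By the definition of the occupancy, for every $f$,
$$\sum_s\nu_s=H,\qquad\sum_s\nu_sr_s=J(\pi^*)\le1,\qquad\sum_s\nu_s\big(f(s)-\gamma P_sf\big)=\rho\cdot f.\tag{8}$$

**Lemma B.4 (Value difference).** *Let $\Lambda=\sum_s\nu_sc_s^2$. With probability at least $1-2/N$,*
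$$J(\pi^*)-\rho\cdot\hat V\le6\sqrt\Lambda+9\Lambda.$$

*Proof.* Consider the equations
$$W(s)=[T_sW-\ell_s(W)]_+,\qquad\ell_s(W)=c_s\big(2\sigma_s(W)+2\sqrt{r_s}+1/H\big)+9c_s^2.$$
By (4), their right-hand sides define a continuous self-map of the box $\{0\le W\le M\}$. Brouwer's theorem gives a solution $W$, which we choose as a function of the counts alone. With probability at least $1-2/N$, the reward and $W$ are accurate at every pair. We work on this event.

**The learned value dominates $W$.** Suppose $\Delta=\max(W-\hat V)>0$ is attained at $s$. Then $W(s)>0$, so $W(s)=T_sW-\ell_s(W)$. The function $g=\hat V-W+\Delta$ takes values in $[0,2]$, so $\hat\sigma(g)\le\min\{(2\hat Pg)^{1/2},1\}$. Thus
$$c\hat\sigma(g)\le\gamma c\,(2\hat Pg)^{1/2}+c/H\le\gamma\hat Pg+c^2/2+c/H.$$
Using $\hat\sigma(\hat V)\le\hat\sigma(W)+\hat\sigma(g)$, and then (2) and (3), we get
$$\begin{aligned}
\hat V(s)\ge B_s(\hat V)&\ge B_s(W)-c^2/2-c/H-\gamma\Delta\\
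&\ge T_sW-2c\hat\sigma(W)-2c\sqrt{\hat r}-3c^2-c/H-\gamma\Delta\\
&\ge T_sW-\ell_s(W)-\gamma\Delta=W(s)-\gamma\Delta.
\end{aligned}$$
This says $\Delta\le\gamma\Delta$, a contradiction. Hence $\hat V\ge W$.

**The variances of $W$ telescope.** Since $W(s)\le T_sW$ and $0\le W\le1$, we have $W(s)^2-(\gamma P_sW)^2\le2r_s$. Consequently
$$\gamma\sigma_s(W)^2\le\gamma P_s(W^2)-(\gamma P_sW)^2\le\gamma P_s(W^2)-W(s)^2+2r_s.$$
Summing by (8) with $f=W^2$ gives $\gamma\sum_s\nu_s\sigma_s(W)^2\le2$. Each variance is at most $1/4$, so $(1-\gamma)\sum_s\nu_s\sigma_s(W)^2\le1/4$. Thus $\sum_s\nu_s\sigma_s(W)^2\le9/4$.

Now (8) and the Cauchy–Schwarz inequality give
$$J(\pi^*)-\rho\cdot W=\sum_s\nu_s\big(T_sW-W(s)\big)\le\sum_s\nu_s\ell_s(W)\le(3+2+1)\sqrt\Lambda+9\Lambda.$$
Since $\hat V\ge W$, the lemma follows. ∎

### B.4 Proof of Theorem 4.1

The loss of any policy is at most 1. By Lemmas B.3 and B.4, the expected loss of $\hat\pi$ given the counts is at most $6\sqrt\Lambda+9\Lambda+5/N$.

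It remains to average over the counts. If $n$ is binomial with parameters $N$ and $p>0$, then
$$\mathbb E\frac1{\max\{n,1\}}\le\mathbb E\frac2{n+1}=\frac{2\big(1-(1-p)^{N+1}\big)}{(N+1)p}\le\frac2{Np}.$$
Put $x=C^*|\mathcal S|H\iota/N$. Condition 3.1 gives $\mathbb E\Lambda\le2x$, and $C^*\ge1$ gives $5/N\le x$. By Jensen's inequality,
$$\mathsf{SubOpt}(\hat\pi)\le6\sqrt{2x}+18x+x\le9\sqrt x+19x.\qquad∎$$

## C Regarding the Clipping Step

This appendix is not used in the proof. It shows that neither update printed by Kumar et al. (2022) satisfies the bound.

Both examples have three states $s,x,o$ and start at $s$. There are two actions, which act identically at $x$ and at $o$. State $o$ is absorbing with reward 0. Let $H\to\infty$ through perfect squares, with
$$N=H^{3/2},\qquad4\le\iota\le\operatorname{polylog}H,\qquad m\ge2H.$$
These ranges include the original parameter choices. Both examples satisfy Condition 3.2 and have $C^*\le6$, so the claimed bound is $\tilde O(H^{-1/4})$. In both, $\mathsf{SubOpt}$ stays bounded away from zero.

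**No clipping: $V_i(s)=\max_aQ_i(s,a)$, as in their Algorithm 1.** At $s$, action *stay* pays $1/H$ and moves to $x$ with probability $1/N$, otherwise remaining at $s$. Action *quit* pays $1/2$ and moves to $o$. State $x$ pays 0 and moves to $x$ or $o$ with equal probability. Staying is optimal and has value $1-o(1)$, and its occupancy of $x$ is at most $2/N$. Let $\mu$ give mass $1/N$ to each pair at $x$ and split the rest equally among the other four pairs.

By the Poisson limit for rare outcomes, the following hold together with probability bounded away from zero:

- Each pair at $x$ is sampled exactly once, and both samples return to $x$.
- Exactly one transition from $s$ to $x$ is seen.
- The other four pairs have counts of order $N$.

On this event, $V_i(x)=-\iota H(1-\gamma^i)$. The values $q_i=Q_i(s,\textit{quit})$ equal $1/2-o(1)$ uniformly in $i$ and change by $O(\iota/N)$ per step. Also $0\le V_i(s)\le1$. For $i>H$,
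$$Q_i(s,\textit{stay})\le V_{i-1}(s)+\frac1H-\frac{\gamma\iota H}{2N}\le V_{i-1}(s)-H^{-1/2}.$$
Thus $V_i(s)$ reaches $q_i$ within $O(\sqrt H)$ further steps, after which *quit* is the only greedy action. The loss is $1/2-o(1)$.

**Running maximum: $V_i(s)=\max\{V_{i-1}(s),\max_aQ_i(s,a)\}$ with $\hat\pi$ greedy for $Q_m$, as in their Appendix B.2.** At $s$, action *wait* pays 0 and remains at $s$. Action *go* pays $1/2$ and moves to $x$ with probability $H^{-1/2}$, otherwise to $o$. State $x$ pays $1/2$ and moves to $o$. Let $\mu(s,\textit{go})=1/H=d^*(s,\textit{go})$, and split the rest equally among the other five pairs.

With probability bounded away from zero, the following hold together:

- The count $n=n(s,\textit{go})$ is of order $\sqrt H$.
- Exactly one of these $n$ samples reaches $x$.
- The other five pairs have counts of order $N$.

On this event, $v=Q_1(s,\textit{go})=1/2-o(1)$, and $V_i(x)$ equals a constant $w=1/2-o(1)$ for all $i\ge1$. For $i\ge2$,
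$$Q_i(s,\textit{go})=v+\frac wn\Big(\gamma-\sqrt{\iota(1-1/n)}\Big)\le v-\Omega(H^{-1/2}).$$
The running maximum therefore holds $V_i(s)$ at $v$. It follows that $Q_m(s,\textit{wait})=\gamma v-O(\iota/N)=v-O(1/H)$, which exceeds $Q_m(s,\textit{go})$. The greedy policy waits forever and loses at least $1/2$.
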